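# A short proof of the finite vectorization theorem in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichfelder and Rocktäschel proved that, for every $\varepsilon>0$, all weakly minimal solutions of a set optimization problem are weakly $\varepsilon$-minimal for a single multiobjective problem built from finitely many linear functionals. Their theorem concerns the lower, upper and set less relations in a normed space with a solid ordering cone. It assumes compact convex image sets, compactness of the set of unit functionals in the dual cone, and a uniform bound on the weakly minimal or weakly maximal points of the images (both for the set less relation). We prove the theorem in the same generality from the classical separation theorem and one estimate involving two points. The proof also gives a discretization bound whose constant cannot be improved in general. Finally, for the lower relation, we show that the compactness assumption on the functionals is necessary if the conclusion is to hold for every problem that meets the other assumptions.

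**Key Words: set-valued optimization, multiobjective optimization, vectorization, separation theorem**

**Mathematics subject classifications (MSC 2020): 90C48, 90C29, 90C59**

## 1 Introduction

In set-valued optimization the outcome of a decision is a subset of an ordered space. The set approach ranks these outcomes by relations between sets, such as the lower, upper and set less relations, see Kuroiwa [7]. Solvers for multiobjective problems are much further developed than solvers for set-valued problems. It is therefore useful to know when finitely many real objectives can replace a set-valued one.

For convex image sets, Jahn [6] described the set relations through the infima and suprema of all functionals in the dual cone. This gives an equivalent problem with infinitely many objectives, and the descent method in [5] works with a finite sample of them. Eichfelder and Rocktäschel [3] supplied a guarantee for such sampling. Their main result, [3, Theorem 3.12], assumes compact convex images, a compact set of unit functionals in the dual cone, and uniformly bounded weakly minimal or weakly maximal points. It states that, for a suitable finite sample, every weakly minimal solution of the set-valued problem is weakly $\varepsilon$-minimal for the sampled problem. A different scheme, for nonconvex images in $\mathbb R^m$, was developed in [2]. Vectorization schemes are studied further in [1] and surveyed in [9].

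The proof in [3] rests on seven earlier results of that paper, which form three stages.

1. An existence theorem for minimal elements is used to reformulate weak minimality (Proposition 2.4, Lemmas 2.9 and 2.10).
2. The strict set relations and the weakly minimal solutions are characterized by infinitely many objectives (Lemma 3.2, Theorem 3.3).
3. The minimal value functions are shown to be Lipschitz continuous in the functional. An approximate maximizer of the difference of two such functions is then moved to a finite net (Propositions 3.10 and 3.11, and the proof of the theorem itself).

Here we give a direct proof with one short lemma. We separate once, obtaining a functional $\ell$, and pick a sampled functional $m$ near $\ell$. Then we minimize $m$ over one image set and $\ell$ over the other. Evaluating $m-\ell$ at the difference of the two minimizers gives the whole error bound. The existence theorem, the reformulation of weak minimality, the infinite-dimensional problem, the Lipschitz property and the approximate maximization are not needed. The same lemma handles all three relations.

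Several ingredients are due to others. Separation is used for set relations in [6] and [3, Lemma 3.2]. The finite net comes from [3], as does the use of weak minimality to bound minimizers of functionals. The pattern of turning finitely many inequalities with slack into a strict set relation also occurs, for the other scheme, in the proof of [2, Theorem 3.5]. Our contribution is the shorter argument that connects these ingredients. We compare it with the proof in [3], the only one known to us; our account of [1] and [9] is based on their abstracts.

Section 2 fixes the setting. Section 3.1 contains the complete proof, and Section 3.2 shows that a net cannot be avoided in general. An example in Section 4 shows that our constant is sharp.

## 2 Preliminaries

We work under the hypotheses of [3].

**Assumption 2.1** *The spaces $X$ and $Y$ are real normed spaces, and $C\subseteq Y$ is a nontrivial closed pointed convex cone with $\operatorname{int}(C)\neq\emptyset$. The set $S\subseteq X$ is nonempty, and $F\colon X\rightrightarrows Y$ has nonempty compact convex values on $S$.*

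For $A\subseteq Y$, the weakly minimal and the weakly maximal points form the sets

$$\operatorname{wMin}(A,C):=\{y\in A\mid (y-\operatorname{int}(C))\cap A=\emptyset\},\qquad \operatorname{wMax}(A,C):=-\operatorname{wMin}(-A,C).$$

We collect these points over all feasible images:

$$W^l:=\bigcup_{x\in S}\operatorname{wMin}(F(x),C),\qquad W^u:=\bigcup_{x\in S}\operatorname{wMax}(F(x),C).$$

For $*\in\{l,u,s\}$, the problem

$$\min_{x\in S}F(x)\ \text{ w.r.t. } C \tag{SOP$^*$}$$

is understood in the following sense.

**Definition 2.2** *For nonempty $A,B\subseteq Y$, write*

$$\begin{aligned}
A\prec^l_C B&\ :\Longleftrightarrow\ B\subseteq A+\operatorname{int}(C),\\
A\prec^u_C B&\ :\Longleftrightarrow\ A\subseteq B-\operatorname{int}(C),\\
A\prec^s_C B&\ :\Longleftrightarrow\ A\prec^l_C B\text{ and }A\prec^u_C B.
\end{aligned}$$

*A point $\bar x\in S$ is a weakly minimal solution of* (SOP$^*$) *if every $x\in S$ with $F(x)\prec^*_C F(\bar x)$ also satisfies $F(\bar x)\prec^*_C F(x)$. These points form the set $\operatorname{argwMin}^*(F,S,C)$.*

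Inequalities in $\mathbb R^p$, strict or not, are read in every component, and $e$ denotes the all-ones vector.

**Definition 2.3** *Let $h\colon S\to\mathbb R^p$ and $\varepsilon\geq0$. A point $\bar x\in S$ is weakly $\varepsilon$-minimal for $h$ if no $x\in S$ satisfies $h(x)<h(\bar x)-\varepsilon e$. These points form the set $\varepsilon\text{-}\operatorname{argwMin}(h,S)$.*

In [3] this set is written $\epsilon\operatorname{argwMin}(h,S,\mathbb R^p_+)$ with $\epsilon=\varepsilon e$.

The only result that we cite for the main proof is Eidelheit's separation theorem.

**Theorem 2.4** *[4, Theorem 3.16] Let $M$ and $N$ be nonempty convex subsets of a real normed space $Y$ with $\operatorname{int}(N)\neq\emptyset$ and $M\cap\operatorname{int}(N)=\emptyset$. Then some $\ell\in Y^*$ with $\|\ell\|=1$ satisfies $\ell(y)\leq\ell(z)$ for all $y\in M$ and $z\in N$.*

Our functionals are taken from

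$$K^*:=\{\ell\in Y^*\mid \|\ell\|=1,\ \ell(c)\geq0\text{ for all }c\in C\},$$

which carries the norm topology. A linear functional that is bounded below on a cone is nonnegative on it, by scaling. Hence Theorem 2.4 with $N=C$ always yields $\ell\in K^*$. Since $0\notin\operatorname{int}(C)$, the choice $M=\{0\}$ shows that $K^*\neq\emptyset$.

Every $\ell\in K^*$ is positive on $\operatorname{int}(C)$, because a nonzero linear functional has no local minimum. Therefore

$$\text{every minimizer of }\ell\in K^*\text{ over a set }A\subseteq Y\text{ belongs to }\operatorname{wMin}(A,C). \tag{2.1}$$

For $\delta>0$, a *$\delta$-net* is a finite set $\mathcal L\subseteq K^*$ such that each $\ell\in K^*$ satisfies $\|m-\ell\|\leq\delta$ for some $m\in\mathcal L$. Nets are nonempty, and they exist for all $\delta>0$ if $K^*$ is compact.

## 3 Finite vectorization

Let $\mathcal L,\mathcal U\subseteq K^*$ be finite and not both empty. The multiobjective problem introduced in [3] is

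$$\min_{x\in S}f_{\mathcal L,\mathcal U}(x),\qquad
f_{\mathcal L,\mathcal U}(x):=\begin{pmatrix}\big(\min m(F(x))\big)_{m\in\mathcal L}\\[2pt] \big(\max m(F(x))\big)_{m\in\mathcal U}\end{pmatrix}. \tag{MOP$(\mathcal L,\mathcal U)$}$$

Here $m(A)=\{m(y)\mid y\in A\}$. The extrema exist because the images are compact.

### 3.1 A direct proof of the main theorem

The following lemma says that an improvement by more than $\varepsilon$ on a sufficiently fine net already forces the strict set relation.

**Lemma 3.1** *Let $Y$ and $C$ be as in Assumption 2.1. Let $A,B\subseteq Y$ be nonempty and compact, with $A$ convex, and let $W$ be a bounded set containing $\operatorname{wMin}(A,C)$ and $\operatorname{wMin}(B,C)$. Let $\mathcal L$ be a $\delta$-net and $\varepsilon\geq\delta\operatorname{diam}W$. If*

$$\min m(A)<\min m(B)-\varepsilon\quad\text{for all }m\in\mathcal L, \tag{3.1}$$

*then $B\subseteq A+\operatorname{int}(C)$.*

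*Proof.* Suppose that some $y\in B$ lies outside $A+\operatorname{int}(C)$. Then the convex set $y-A$ misses $\operatorname{int}(C)$. Separating it from $C$, which contains $0$, gives $\ell\in K^*$ with $\ell(y)\leq\min\ell(A)$. Choose $m\in\mathcal L$ with $\|m-\ell\|\leq\delta$.

Let $a$ minimize $m$ over $A$, and let $b$ minimize $\ell$ over $B$. Then $a,b\in W$ by (2.1), and $\ell(b)\leq\ell(y)\leq\ell(a)$. Together with (3.1), this gives

$$\varepsilon<m(b-a)\leq(m-\ell)(b-a)\leq\delta\operatorname{diam}W\leq\varepsilon,$$

a contradiction. □

We can now prove [3, Theorem 3.12], together with an explicit choice of the functionals.

**Theorem 3.2** *Suppose that Assumption 2.1 holds and that $K^*$ is compact. Let $\varepsilon>0$.*

*(i) If $W^l$ is bounded, there is a nonempty finite set $\mathcal L\subseteq K^*$ with*

$$\operatorname{argwMin}^l(F,S,C)\subseteq\varepsilon\text{-}\operatorname{argwMin}(f_{\mathcal L,\emptyset},S).$$

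*(ii) If $W^u$ is bounded, there is a nonempty finite set $\mathcal U\subseteq K^*$ with*

$$\operatorname{argwMin}^u(F,S,C)\subseteq\varepsilon\text{-}\operatorname{argwMin}(f_{\emptyset,\mathcal U},S).$$

*(iii) If $W^l$ and $W^u$ are bounded, there are nonempty finite sets $\mathcal L,\mathcal U\subseteq K^*$ with*

$$\operatorname{argwMin}^s(F,S,C)\subseteq\varepsilon\text{-}\operatorname{argwMin}(f_{\mathcal L,\mathcal U},S).$$

*In (i) and (iii), $\mathcal L$ may be any $\delta$-net with $\delta\operatorname{diam}W^l\leq\varepsilon$. In (ii) and (iii), $\mathcal U$ may be any $\delta'$-net with $\delta'\operatorname{diam}W^u\leq\varepsilon$.*

*Proof.* Such nets exist by compactness of $K^*$. Put $\mathcal U=\emptyset$ if $*=l$ and $\mathcal L=\emptyset$ if $*=u$, and write $f=f_{\mathcal L,\mathcal U}$. Suppose that $\bar x\in\operatorname{argwMin}^*(F,S,C)$ and $x\in S$ satisfy

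$$f(x)<f(\bar x)-\varepsilon e. \tag{3.2}$$

If $*\in\{l,s\}$, the $\mathcal L$-components of (3.2) are the inequalities (3.1) for $A=F(x)$ and $B=F(\bar x)$. Lemma 3.1 with $W=W^l$ gives $F(\bar x)\subseteq F(x)+\operatorname{int}(C)$.

If $*\in\{u,s\}$, the $\mathcal U$-components of (3.2) are the inequalities (3.1) for $A=-F(\bar x)$, $B=-F(x)$ and the net $\mathcal U$. Lemma 3.1 with $W=-W^u$ gives $F(x)\subseteq F(\bar x)-\operatorname{int}(C)$.

In every case $F(x)\prec^*_C F(\bar x)$, so $F(\bar x)\prec^*_C F(x)$ by Definition 2.2. All functionals in $\mathcal L\cup\mathcal U$ are nonnegative on $C$, so the last relation implies $f(\bar x)\leq f(x)$. This contradicts (3.2). □

The proof of the main theorem is now complete, and it does not depend on anything below.

**Remark 3.3** The proof of (i) in [3] uses nets of radius $\varepsilon/(4L^l)$, where $L^l=\sup_{y\in W^l}\|y\|$. A related estimate, [3, Theorem 3.15], has the error term $2L^l\delta$. Our term $\delta\operatorname{diam}W^l$ is at most $2L^l\delta$, and it does not change when all images are translated by the same vector. In particular, Theorem 3.2 covers the nets chosen in [3].

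**Remark 3.4** The easier inclusion [3, Theorem 3.6], which completes the two-sided estimate of that paper, is

$$0\text{-}\operatorname{argwMin}(f_{\mathcal L,\mathcal U},S)\subseteq\operatorname{argwMin}^*(F,S,C),$$

again with $\mathcal U=\emptyset$ for $*=l$ and $\mathcal L=\emptyset$ for $*=u$. We recall the reason. If $\bar x$ is not weakly minimal, then $F(x)\prec^*_C F(\bar x)$ for some $x\in S$. A minimizer of $m\in\mathcal L$ over $F(\bar x)$ then lies in $F(x)+\operatorname{int}(C)$, and a maximizer of $m\in\mathcal U$ over $F(x)$ lies in $F(\bar x)-\operatorname{int}(C)$. As $m>0$ on $\operatorname{int}(C)$, we get $f_{\mathcal L,\mathcal U}(x)<f_{\mathcal L,\mathcal U}(\bar x)$.

### 3.2 Necessity of a net

One might hope to shorten the proof further by doing without a net. The next result shows that, for a suitable problem, the conclusion of Theorem 3.2 (i) itself forces $\mathcal L$ to be one. The Hahn–Banach step in its proof is the argument of Phelps' parallel hyperplane lemma [8].

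**Proposition 3.5** *Let $Y$ and $C$ be as in Assumption 2.1, with $K^*$ not assumed compact. There are $X$, $S$ and $F$ satisfying Assumption 2.1, with $F(x)$ contained in the closed unit ball for all $x\in S$, that have the following properties.*

*(i) If $\varepsilon>0$ and a nonempty finite set $\mathcal L\subseteq K^*$ satisfies the inclusion in Theorem 3.2 (i), then $\mathcal L$ is a $2\varepsilon$-net.*

*(ii) If such a set $\mathcal L$ exists for every $\varepsilon>0$, then $K^*$ is compact.*

*Proof.* Let $X$ be the space of sequences $x=(y_n)_{n\in\mathbb N}$ in $Y$ with finitely many nonzero terms, normed by $\|x\|=\max_n\|y_n\|$. Put

$$F(x):=\operatorname{conv}\{y_n\mid n\in\mathbb N\},\qquad S:=\{x\in X\mid\|x\|\leq1,\ F(x)\cap(-\operatorname{int}(C))=\emptyset\}.$$

The feasible images are polytopes in the unit ball. We have $0\in S$ and $F(0)=\{0\}$. By the definition of $S$, no $x\in S$ satisfies $F(x)\prec^l_C\{0\}$. Thus $0\in\operatorname{argwMin}^l(F,S,C)$.

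For (i), fix $\ell\in K^*$. The half ball

$$H:=\{y\in Y\mid\|y\|\leq1,\ \ell(y)\geq0\}$$

is convex, contains $0$ and misses $-\operatorname{int}(C)$. Suppose that each $m\in\mathcal L$ takes a value below $-\varepsilon$ at some point of $H$. Listing these points, followed by zeros, gives $x\in S$ with $f_{\mathcal L,\emptyset}(x)<f_{\mathcal L,\emptyset}(0)-\varepsilon e$. This contradicts the assumed inclusion. Hence some $m\in\mathcal L$ satisfies $m\geq-\varepsilon$ on $H$.

The unit ball of $\ker\ell$ is symmetric and lies in $H$, so the restriction of $m$ to $\ker\ell$ has norm at most $\varepsilon$. By the Hahn–Banach theorem it extends to some $g\in Y^*$ with $\|g\|\leq\varepsilon$. Then $m-g=t\ell$ for some $t\in\mathbb R$, and $\big||t|-1\big|\leq\varepsilon$ because $\|m\|=\|\ell\|=1$.

If $t\geq0$, then $\|m-\ell\|\leq\|g\|+|t-1|\leq2\varepsilon$. If $t<0$, then $-\varepsilon\leq m\leq g\leq\varepsilon$ on $H$. Since $H\cup(-H)$ is the unit ball, this forces $1=\|m\|\leq\varepsilon$, and again $\|m-\ell\|\leq2\leq2\varepsilon$.

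In the situation of (ii), part (i) shows that $K^*$ is totally bounded. It is also closed in the Banach space $Y^*$, and so it is compact. □

## 4 An example

Two feasible points with singleton images suffice to test the constant in Theorem 3.2.

**Example 4.1** Let $Y=\mathbb R^2$ with the Euclidean norm, $C=\mathbb R^2_+$ and $S=\{x^1,x^2\}$. Put $F(x^1)=\{(1,0)\}$ and $F(x^2)=\{(0,0)\}$. Both points are weakly minimal solutions, and $\operatorname{diam}W^l=1$. For an integer $p\geq1$ and $\theta=\pi/(4p)$, the set

$$\mathcal L=\big\{\big(\sin((2j-1)\theta),\cos((2j-1)\theta)\big)\ \big|\ j=1,\dots,p\big\}$$

is a $\delta$-net of the quarter circle $K^*$ with $\delta=2\sin(\theta/2)$. We have $f_{\mathcal L,\emptyset}(x^2)=0$, and the smallest component of $f_{\mathcal L,\emptyset}(x^1)$ is $\sin\theta$. Hence $x^1$ is weakly $\varepsilon$-minimal exactly when

$$\varepsilon\geq\sin\theta=\cos(\theta/2)\,\delta\operatorname{diam}W^l.$$

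The factor $\cos(\theta/2)$ tends to $1$ as $p\to\infty$. So the condition $\delta\operatorname{diam}W^l\leq\varepsilon$ cannot be weakened to $\kappa\,\delta\operatorname{diam}W^l\leq\varepsilon$ for any fixed $\kappa\in(0,1)$. Because the images are singletons, the same example applies to the upper and the set less relation.

## 5 Conclusion and Outlook

The main theorem of [3] follows, under its original hypotheses and for all three relations, from one separation and one comparison of two minimizers. For a $\delta$-net, the error is at most $\delta$ times the diameter of $W^l$ or $W^u$, or the larger of the two for the set less relation.

Proposition 3.5 shows that, for the lower relation and the worst problems, the functionals must form a net of all of $K^*$. Particular problems may need far fewer. The proof of Lemma 3.1 uses $m-\ell$ only on the difference set $W-W$, which suggests adapting the sample to that set when it is known.
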